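\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,geometry}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}

\title[Nonlocal correlations from non-Bernoulli entries]{Sampling quantum nonlocal correlations from centered non-Bernoulli entries of finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\addtolength{\parskip}{+1ex}

\begin{abstract}
Normalize $2n$ independent vectors of $\R^m$ whose entries are independent copies of a fixed random variable $X$ with zero mean and unit variance, and form the quantum correlation $\gamma=(\ip{u_i}{v_j})_{i,j=1}^n$. When $m/n$ tends to a small $\alpha>0$, it is known that $\gamma$ is nonlocal with high probability for gaussian $X$, and always local for symmetric Bernoulli $X$. We show that the Bernoulli distribution is the only exception. There is a universal $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and every other $X$, however close to Bernoulli, $\gamma$ is nonlocal with probability tending to $1$. In the same range, Bernoulli correlations lie with high probability exactly on the boundary of the local polytope. If $X$ has a finite fourth moment, we also determine up to universal constants how far the largest Bell violation exceeds $1$ for $\alpha\le\alpha_0$, and we show that $\gamma$ is local with high probability for $\alpha>2$.
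\end{abstract}

\maketitle

\section*{Introduction}

Two separated observers who measure an entangled state can obtain correlations that no local hidden variable model reproduces. Suppose that each of them chooses among $n$ measurements with outcomes $\pm1$, and let $\gamma_{i,j}$ be the expected product of the outcomes. By a theorem of Tsirelson \cite{Tsi}, the \emph{quantum correlation matrices} are the matrices $\gamma=(\ip{u_i}{v_j})_{i,j=1}^n$ with $u_i,v_j$ in the unit ball of a real Hilbert space. The \emph{local} ones form the polytope
$$\mathcal L=\operatorname{conv}\big\{st^T: s,t\in\{\pm1\}^n\big\},$$
whose vertices are called deterministic correlations. We measure nonlocality by
$$\nu(\gamma)=\min\{\lambda\ge0:\gamma\in\lambda\mathcal L\}.$$
This is the norm of $\gamma$ in $\ell_\infty^n\otimes_\pi\ell_\infty^n$. The matrix $\gamma$ is nonlocal exactly when $\nu(\gamma)>1$, and then $\nu(\gamma)$ is the largest factor by which it violates a correlation Bell inequality.

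Gonz\'alez-Guill\'en, Jim\'enez, Palazuelos and Villanueva \cite{GJPV} sampled quantum correlations by taking $u_i,v_j$ to be normalized gaussian vectors of $\R^m$, with $m/n\to\alpha$. Building on the analysis of random XOR games in \cite{Amb}, they proved that $\gamma$ is typically nonlocal for $\alpha\le0.004$ and typically local for $\alpha>2$. The first constant was raised to $0.1269$ in \cite{GLPV}. The authors of \cite{GJPV} also noticed that vectors of independent signs give a local correlation for all $m$ and $n$, in contrast with the universality that is usual in random matrix theory.

Which of the two distributions is the exceptional one? That is, for which distributions of the entries does the sampling produce nonlocality, and how many measurements does it need? As far as we know, this has not been studied. The proofs of nonlocality in \cite{GJPV,GLPV} use orthogonal invariance, which among matrices with independent entries is special to the gaussian case.

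Fix a real random variable $X$ with $\E X=0$ and $\E X^2=1$. We call $X$ \emph{Bernoulli} if it takes the values $\pm1$ with probability $1/2$ each. Let $G,H$ be independent $n\times m$ matrices whose entries are independent copies of $X$, with rows $g_i,h_j$ and columns $G_k,H_k$. We put
$$u_i=\frac{g_i}{|g_i|},\qquad v_j=\frac{h_j}{|h_j|},\qquad \gamma=(\ip{u_i}{v_j})_{i,j=1}^n,$$
where $|\cdot|$ is the euclidean norm and $0/0=0$. The relevant parameter of the distribution turns out to be
$$\Delta(X)=\min_{a\in\R}\Big(\E\,(|X+a|-1)_+^2\Big)^{1/2}.$$
This is the $L_2$ distance from $X$ to the random variables with values in an interval of length $2$. It vanishes only when $X$ is Bernoulli (Lemma \ref{decomposition}). Our main result is the following.

\begin{theorem}\label{main}
There are universal constants $\alpha_0,c>0$ with the following property. Let $X$ be a fixed random variable with zero mean and unit variance, and let $n\to\infty$ with $m/n\to\alpha\in(0,\infty)$. Then each of these statements holds with probability tending to one.
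\begin{itemize}
\item[a)] If $\alpha\le\alpha_0$ and $X$ is not Bernoulli, then $\gamma$ is nonlocal, and in fact
$$\nu(\gamma)\ge1+c\,\Delta(X).$$
\item[b)] If $\alpha\le\alpha_0$ and $X$ is Bernoulli, then $\nu(\gamma)=1$. The matrices $G_kH_k^T$, $k=1,\dots,m$, are the vertices of a simplex which is a face of $\mathcal L$. Hence $\gamma=\frac1m\sum_kG_kH_k^T$ is the only way of writing $\gamma$ as a convex combination of deterministic correlations.
\item[c)] If $\E X^4<\infty$, then
$$\nu(\gamma)\le\min\Big\{1+7\Delta(X),\ \frac\pi2,\ \sqrt{\frac2\alpha}\Big\}+o(1).$$
In particular, $\gamma$ is local if $\alpha>2$.
\end{itemize}
\end{theorem}

Since passing to a submatrix does not increase $\nu$, part a) holds whenever $m\to\infty$ and $n\ge m/\alpha_0$.

The main point is that $\alpha_0$ does not depend on $X$. One might expect the ratio $n/m$ needed for nonlocality to diverge as $X$ approaches the Bernoulli distribution, where no number of measurements is enough. Instead it stays bounded, and only the size of the violation decreases. Part b) gives the geometric reason: Bernoulli correlations are local, but they lie on the boundary of $\mathcal L$.

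When $\E X^4<\infty$ and $\alpha\le\alpha_0$, parts a) and c) show that $\nu(\gamma)-1$ is of order $\Delta(X)$. For instance, replacing each random sign by $0$ with probability $q$ gives $\Delta=1-\sqrt{1-q}$ after rescaling. Centering and rescaling a random sign of mean $b$ gives $\Delta=1-\sqrt{1-b^2}$. The bound $\pi/2$ is approached by gaussian entries as $\alpha\to0$ (Remark \ref{gaussian}).

We do not compute $\alpha_0$. Our argument gives a very small value, so it does not improve the constant of \cite{GLPV} for gaussian entries. The speed at which the probabilities tend to one may depend on $X$.

The closest results to part b) that we know are those of Tropp \cite{Tro} and Luh \cite{Luh}. They show that up to order $\sqrt n$ random matrices $ss^T$ span a simplicial face of the elliptope, and hence of the cut polytope. The polytope $\mathcal L$ is a projection of a cut polytope, obtained by forgetting the products of two outcomes of the same observer. Faces need not survive this projection, so a different argument is needed.

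Our starting point is the Bell functional $GH^T$. It is a sampled version of the classical example for the little Grothendieck inequality (see \cite{BBT,Pis}), and it suffices when $\Delta(X)$ is bounded away from zero. For small $\Delta(X)$ we correct it by means of Kashin representations \cite{Kas,LV}. The correction has to be small both entrywise and in operator norm, and obtaining the two bounds together is the main technical step.

Section \ref{prelim} collects the tools. Parts a) and b) of Theorem \ref{main} are proved in Section \ref{lower}, and part c) in Section \ref{upper}.

\section{Preliminary results}\label{prelim}

For a matrix $B$ we write $B_k$ for its $k$-th column, $\|B\|$ for its operator norm, $\|B\|_2$ for its Hilbert--Schmidt norm and $\|B\|_\infty$ for the largest modulus of an entry. The vector of ones is $\one$. The letter $C$ denotes universal constants, which may change from line to line, and $O(\cdot)$ hides only universal constants. We abbreviate ``with probability tending to one'' to w.h.p. Terms $o(1)$ tend to zero in probability, uniformly in the indices and vectors involved, at a rate that may depend on $X$ and $\alpha$.

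The classical value of an $n\times n$ matrix $A$ is $\omega(A)=\max_{s,t\in\{\pm1\}^n}s^TAt$. With $\ip A\gamma=\sum_{i,j}A_{i,j}\gamma_{i,j}$, the definitions give
\begin{equation}\label{duality}
\ip A\gamma\le\omega(A)\,\nu(\gamma).
\end{equation}
We use two upper bounds for $\nu$. The first is Grothendieck's inequality, whose constant is less than $2$ (see \cite{Pis}). The second is \cite[Lemma 3.3]{GJPV}, a consequence of Khintchine's inequality:
\begin{align}
\nu\big((\ip{x_i}{y_j})_{i,j}\big)&\le2\max_i|x_i|\max_j|y_j|,\label{groth}\\
\nu(B)&\le\sqrt2\,\max_i\Big(\sum_jB_{i,j}^2\Big)^{1/2}.\label{khin}
\end{align}

The next proposition gathers standard facts on random matrices. Its constants do not depend on the bound for the entries, except where that bound is stated.

\begin{prop}\label{standard}
Let $\zeta,\zeta'$ be bounded centered random variables with standard deviations $b,b'$. Let $B,B'$ be $n\times m$ matrices such that the pairs $(B_{i,k},B'_{i,k})$ are independent copies of $(\zeta,\zeta')$. If $m/n\to\alpha\in(0,1)$, then w.h.p.:
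\begin{itemize}
\item[(i)] $\|\frac1nB^TB'-\E[\zeta\zeta']I\|\le3\sqrt\alpha\,bb'+o(1)$ and $\|B\|\le(2b+o(1))\sqrt n$.
\item[(ii)] $\max_k|\ip{B_k}{\one}|=o(n)$ and $|B^T\one|\le(\sqrt\alpha\,b+o(1))n$.
\item[(iii)] For all unit vectors $y\in\R^m$, with $\zeta_k$ independent copies of $\zeta$,
$$\frac1n\|By\|_{\ell_1}\le\E\Big|\sum_ky_k\zeta_k\Big|+2\sqrt\alpha\,b+o(1).$$
\item[(iv)] If $|\zeta|\le2$, then for all $\rho\ge0$ and all $x\in\R^n$ with at most $\rho n$ nonzero coordinates, $|B^Tx|\le C(\sqrt\alpha+\rho^{1/4})\sqrt n\,|x|$.
\end{itemize}
\end{prop}

\begin{proof}
By the Bai--Yin theorem \cite{BY}, the extreme eigenvalues of $B^TB/n$ tend to $(1\pm\sqrt\alpha)^2b^2$. This gives (i) for $\zeta=\zeta'$. The general case follows by scaling to $b=b'=1$ and polarizing. The two claims in (ii) follow from the inequalities of Hoeffding and Chebyshev respectively.

For (iii), consider the supremum over $y$ of $\frac1n\|By\|_{\ell_1}-\E|\sum_ky_k\zeta_k|$. By symmetrization and contraction \cite{LT}, its mean is at most $\frac2n\E|B^Ts|\le2b\sqrt{m/n}$, where $s$ is an independent uniform sign vector. The supremum is a convex $n^{-1/2}$-Lipschitz function of the entries of $B$. By Talagrand's concentration inequality \cite[Theorem 5.2.16]{Ver}, it is within $o(1)$ of its mean.

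For (iv), a given set of $r$ rows of $B$ has operator norm at most $C(\sqrt m+\sqrt r+z)$ with probability at least $1-2e^{-z^2}$ \cite[Theorem 4.4.5]{Ver}. Take $z^2=m+r\log(en/r)$, use a union bound over all sets of rows, and note that $r\log(en/r)\le C\sqrt{rn}$.
\end{proof}

We will often use (ii) without mention, in the following form: the column averages of a matrix of independent copies of a bounded variable are all within $o(1)$ of its mean.

We now describe the structure behind $\Delta=\Delta(X)$. Taking $a=0$ in the definition shows that $\Delta^2\le\E(|X|-1)^2$ and $\Delta\le1$. Also, $\Delta(X)$ is a $1$-Lipschitz function of $X\in L_2$.

\begin{lemma}\label{decomposition}
Let $X$ have zero mean and unit variance. There are $a\in[-1,1]$ and functions $Y,\varphi$ of $X$ such that
$$X+a=Y+\Delta\varphi,\qquad|Y|\le1,\qquad\E Y=a,\qquad\E\varphi=0,\qquad\E\varphi^2\le1,$$
and
\begin{equation}\label{gain}
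\E[X\varphi]=\E|\varphi|+\Delta,\qquad\E(1-Y^2)+a^2\le3\Delta.
\end{equation}
If $\Delta=0$, then $X$ is Bernoulli, $a=0$ and $\varphi=0$.
\end{lemma}

\begin{proof}
The function $a\mapsto\E(|X+a|-1)_+^2$ is differentiable and tends to infinity with $|a|$. Let $a$ be a minimizer and let $Y$ be the point of $[-1,1]$ nearest to $X+a$. The derivative at $a$ is $2\E(X+a-Y)$, so $\E Y=a$. Put $\varphi=(X+a-Y)/\Delta$ if $\Delta>0$, and $\varphi=0$ otherwise. Then $\E\varphi=0$, $\Delta\E\varphi^2=\Delta$ and $Y\varphi=|\varphi|$, which gives the first relation in \eqref{gain}. The second follows from
$$1=\E X^2=\E Y^2-a^2+2\Delta\E|\varphi|+\Delta^2.$$
If $\Delta=0$, it forces $a=0$ and $|X|=|Y|=1$.
\end{proof}

The last lemma says that a sum of independent variables whose modulus is almost constant is dominated by one term. This is the phenomenon found by Friedgut, Kalai and Naor \cite{FKN}, and extended to general variables in \cite{JOW}. We only need a qualitative form, which has a short proof.

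\begin{lemma}\label{fkn}
For every $\tau\in(0,1)$ there is $\eta>0$ with the following property. If $X_1,\dots,X_m$ are independent with zero mean and unit variance, $|y|=1$ and $\E|\sum_ky_kX_k|\ge1-\eta$, then $\max_k|y_k|>1-\tau$.
\end{lemma}

\begin{proof}
The function $f(u)=\cos(\min\{\sqrt u,\pi\})$ is convex on $[0,\infty)$, and $\cos x\ge f(x^2)$ for all $x$. Hence $\E\cos(zX_k)\ge f(z^2)=\cos z$ for $|z|\le\pi$. Choose $K=K(\tau)$ such that $\cos(\pi z/2)\ge e^{-Kz^2}$ for $|z|\le1-\tau$, and let $\Sigma=\sum_ky_kX_k$. If $|y_k|\le1-\tau$ for all $k$, then
$$|\E e^{i\pi\Sigma/2}|\ge\prod_k\cos(\pi y_k/2)\ge e^{-K}.$$
Let $\sigma\in\{\pm1\}$ be the sign of $\Sigma$, so that $\E(\Sigma-\sigma)^2=2-2\E|\Sigma|\le2\eta$. Since $e^{i\pi\sigma/2}=i\sigma$ and $\E\Sigma=0$,
$$|\E e^{i\pi\Sigma/2}|\le|\E\sigma|+\frac\pi2\E|\Sigma-\sigma|\le3\sqrt{2\eta}.$$
The two bounds are incompatible for small $\eta$.
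\end{proof}

\section{A lower bound for the violation: Parts a) and b) of Theorem \ref{main}}\label{lower}

We first treat bounded entries and the unnormalized matrix $\gamma'=\frac1mGH^T$.

\begin{theorem}\label{witness}
There are universal constants $\alpha_0,c_1>0$ such that the following holds. If $X$ is bounded, with zero mean and unit variance, and $m/n\to\alpha\in(0,\alpha_0]$, then w.h.p. there is an $n\times n$ matrix $A$ with
$$\|A\|\le\frac2n\qquad\text{and}\qquad\ip A{\gamma'}\ge\omega(A)+c_1\Delta(X).$$
If $X$ is Bernoulli, then moreover $\omega(A)=1$, and the pairs of sign vectors with $s^TAt=1$ are exactly the pairs $\pm(G_k,H_k)$.
\end{theorem}

Here is the plan. We first show that every nearly optimal deterministic strategy for $A_0=GH^T/n^2$ is close to a pair $\pm(G_k,H_k)$. If $X$ is far from Bernoulli, no sign vector is close to $G_k$, and $A_0$ is enough. If $X$ is nearly Bernoulli, we need precision $\Delta$ near these pairs, and $\Delta$ can be arbitrarily small compared with $\alpha$. The vector $nA_0H_k$ is $G_k$ plus a noise whose coordinates are roughly gaussian of variance $\alpha$. The tails of this noise change a fixed proportion of the signs, which would swamp a gain of order $\Delta$. We therefore modify $A_0$ so that the noise becomes uniformly small.

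Until the proof of Theorem \ref{witness} is complete, $X$ is bounded.

\begin{prop}\label{near}
For every $\tau\in(0,1)$ there is $\eta>0$, depending only on $\tau$, such that the following holds w.h.p. when $\alpha\le\eta^2$. If $s,t\in\{\pm1\}^n$ satisfy $s^TA_0t\ge1-\eta$, then, after possibly replacing $(s,t)$ by $(-s,-t)$, there is $k$ with
$$|s-G_k|^2+|t-H_k|^2\le\tau n.$$
\end{prop}

\begin{proof}
Let $x=G^Ts/n$ and $y=H^Tt/n$. Proposition \ref{standard}(i) gives $|x|^2,|y|^2\le1+4\eta$, while $\ip xy\ge1-\eta$. Hence $|x-y|^2\le10\eta$ and $|x|\ge1-3\eta$. For $\hat x=x/|x|$, Proposition \ref{standard}(iii) gives
$$1-3\eta\le|x|=\frac1n\ip s{G\hat x}\le\frac1n\|G\hat x\|_{\ell_1}\le\E\Big|\sum_k\hat x_kX_k\Big|+3\eta,$$
where the expectation is over new independent copies $X_k$ of $X$. By Lemma \ref{fkn}, some $|\hat x_k|$ is as close to $1$ as we wish if $\eta$ is small. So, after a common change of sign, $x_k,y_k\ge1-\tau/5$. Finally, $|s-G_k|^2/n=2-2x_k+o(1)$, and likewise for $t$.
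\end{proof}

To construct the correction we couple $X$ with a sign. Take $a,Y,\varphi$ from Lemma \ref{decomposition}. On an enlarged probability space, let $\sigma\in\{\pm1\}$ satisfy $\E[\sigma\mid X]=Y$. For a parameter $\theta\in(0,1]$, put
$$\xi=\sigma-a,\qquad\psi=X+\theta\varphi,\qquad\beta=\E[\xi\psi].$$
The variables $\xi,\psi$ are bounded and centered, with $|\xi|\le2$, $\E\xi^2=1-a^2$ and $\E\psi^2\le4$. We have $X-\xi=(Y-\sigma)+\Delta\varphi$, where the two summands are orthogonal, and $\E|Y-\sigma|=\E(Y-\sigma)^2=\E(1-Y^2)$. So \eqref{gain} gives
\begin{equation}\label{close}
\E|X-\xi|\le4\Delta,\qquad\E(X-\xi)^2\le4\Delta,\qquad a^2\le3\Delta.
\end{equation}
We apply this coupling independently to every entry of $G$ and $H$. Let $S,\Phi,\Psi$ be the matrices of the values of $\xi,\varphi,\psi$ obtained from $G$, and let $T,\Phi',\Psi'$ be those obtained from $H$.

The next lemma is a Kashin representation \cite{Kas}. Its proof is a fixed point version of the truncation method of Lyubarskii and Vershynin \cite{LV}, which makes the representation Lipschitz.

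\begin{lemma}\label{kashin}
Suppose that $\alpha$ and $\Delta$ are smaller than a suitable universal constant. Then w.h.p. there is an odd map $\Theta:\R^m\to\R^n$, depending only on $S$, such that for all $r,r'$
$$S^T\Theta(r)=r,\quad\ip{\one}{\Theta(r)}=0,\quad\|\Theta(r)\|_\infty\le\frac{C|r|}n,\quad|\Theta(r)-\Theta(r')|\le\frac{C|r-r'|}{\sqrt n}.$$
\end{lemma}

\begin{proof}
Let $\Xi$ be the matrix with columns $\one,S_1,\dots,S_m$, let $E$ be its range and let $P$ be the orthogonal projection onto $E$. By Proposition \ref{standard}(i) and (ii), w.h.p. $\Xi^T\Xi\ge\frac n2I$, so that $|Px|\le\sqrt{2/n}\,|\Xi^Tx|$. Proposition \ref{standard}(iv) and the Cauchy--Schwarz inequality then give a universal $\rho>0$ such that
\begin{equation}\label{uncertainty}
|Px|\le|x|/2\quad\text{if $x$ has at most $2\rho n$ nonzero coordinates.}
\end{equation}

Let $L=2/\sqrt{\rho n}$, and let $\cl(w)$ be obtained by moving each coordinate of $w$ to the nearest point of $[-L,L]$. Both $\cl(w)$ and $w-\cl(w)$ are odd $1$-Lipschitz functions of $w$. If $|w|\le2$, then $w-\cl(w)$ has at most $\rho n$ nonzero coordinates. By \eqref{uncertainty}, for every unit vector $x\in E$ the map
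$$w\mapsto x+P(w-\cl(w))$$
is a $\frac12$-contraction of $\{w\in E:|w|\le2\}$ into itself. Its fixed point $w(x)$ is an odd $2$-Lipschitz function of $x$, and $P\cl(w(x))=x$.

Define $F(x)=|x|\cl(w(x/|x|))$ on $E$, with $F(0)=0$. This map is odd and $4$-Lipschitz, and it satisfies $PF(x)=x$ and $\|F(x)\|_\infty\le L|x|$. We take $\Theta(r)=F\big(\Xi(\Xi^T\Xi)^{-1}(0,r)\big)$. Then $\Xi^T\Theta(r)=(0,r)$, and the two bounds follow from $\|\Xi(\Xi^T\Xi)^{-1}\|\le\sqrt{2/n}$.
\end{proof}

Applying $\Theta$ to the columns of a matrix controls the entries of the result, but it does not give a good bound for its operator norm. In the next proposition each observer's correction is prescribed by the \emph{other} observer's data, and this independence supplies the missing bound.

\begin{prop}\label{correction}
Under the assumptions of Lemma \ref{kashin}, w.h.p. there are $n\times m$ matrices $Z,Z'$, with columns orthogonal to $\one$, such that
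$$S^TZ=\Psi'^TT-\beta nI,\qquad T^TZ'=\Psi^TS-\beta nI,$$
$$\|Z\|_\infty,\|Z'\|_\infty\le C\sqrt\alpha,\qquad\|Z\|,\|Z'\|\le C\sqrt{\alpha n}.$$
\end{prop}

\begin{proof}
By symmetry it is enough to find $Z$. Fix an $S$ for which Lemma \ref{kashin} holds, and recall that $(T,\Psi')$ is independent of $S$. The formula
$$N(R)=\min\big\{\|Z\|_\infty+\|Z\|/\sqrt n:\ S^TZ=R,\ \one^TZ=0\big\}$$
defines a norm on $m\times m$ matrices. We must show that $N(\Psi'^TT-\beta nI)\le C\sqrt\alpha$ w.h.p. Write this matrix as $\Lambda+R$, where $\Lambda$ is diagonal and $R$ has zero diagonal.

The diagonal entries of $\Lambda$ are independent. Each is a sum of $n$ independent bounded centered variables of variance at most $16$, so Chebyshev's inequality gives $\|\Lambda\|_2^2\le17nm$ w.h.p. Applying $\Theta$ to each column, we get $N(\Lambda)\le C\|\Lambda\|_2/n\le C\sqrt\alpha$.

To deal with $R$ we first consider a gaussian model. Let $V$ be a fixed $n\times m$ matrix with $\|V\|\le5\sqrt n$, and let $\Gamma$ be an $n\times m$ standard gaussian matrix. We claim that
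\begin{equation}\label{gaussianmodel}
\E\,N(V^T\Gamma)^m\le(C\sqrt\alpha)^m.
\end{equation}
We use gaussian concentration in the form $(\E f^m)^{1/m}\le\E f+C\lambda\sqrt m$, valid for every nonnegative $\lambda$-Lipschitz function $f$ of $\Gamma$. Let $Q$ be the matrix with columns $Q_k=\Theta(V^T\Gamma_k)$. Since $\E|V^T\Gamma_k|^2\le25nm$, we have $\E|V^T\Gamma_k|^m\le(C\sqrt{nm})^m$, and therefore
$$\E\|Q\|_\infty^m\le m\big(C\sqrt{m/n}\big)^m\le(C\sqrt\alpha)^m.$$
The columns of $Q$ are independent, identically distributed and symmetric. So for a unit vector $y\in\R^m$ we have $\E|Qy|^2=\E|Q_1|^2\le Cm$. Moreover, $|Qy|$ is a $C$-Lipschitz function of $\Gamma$, because
$$\Big|\sum_ky_k\big(\Theta(V^T\Gamma_k)-\Theta(V^T\Gamma_k')\big)\Big|\le C\sum_k|y_k|\,|\Gamma_k-\Gamma'_k|\le C\|\Gamma-\Gamma'\|_2.$$
Thus $\E|Qy|^m\le(C\sqrt m)^m$. Summing over a $\frac12$-net of the unit sphere with at most $5^m$ points, we get $\E\|Q\|^m\le(C\sqrt m)^m$. This proves \eqref{gaussianmodel}.

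We now use the decoupling trick of Bourgain and Tzafriri \cite{BT}. Let $J$ be a uniformly random subset of $\{1,\dots,m\}$, let $\Pi_J$ be the corresponding coordinate projection, and put $V_J=\Psi'(I-\Pi_J)$. Then
$$R=4\,\E_J\big[V_J^T\,T\Pi_J\big].$$
For fixed $J$, the matrix $T\Pi_J$ is independent of $V_J$, and its entries are independent, centered and bounded by $2$. If $\zeta$ is such an entry, $g$ is a standard gaussian variable and $f$ is convex, then
$$\E f(\zeta)\le\frac{f(2)+f(-2)}2\le\E f(\sqrt{2\pi}\,g).$$
The second inequality is Jensen's inequality conditionally on the sign of $g$. Hence the mean of the convex function $N(V_J^T\,\cdot\,)^m$ does not decrease when we replace $T\Pi_J$, one entry at a time, by $\sqrt{2\pi}\,\Gamma$. Since $\|V_J\|\le\|\Psi'\|$, Jensen's inequality in $J$ and \eqref{gaussianmodel} yield
$$\E\big[N(R)^m\,1_{\{\|\Psi'\|\le5\sqrt n\}}\big]\le(C\sqrt\alpha)^m.$$
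By Proposition \ref{standard}(i), $\|\Psi'\|\le5\sqrt n$ w.h.p. Markov's inequality now gives $N(R)\le2C\sqrt\alpha$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem \ref{witness}]
We will choose a small universal $\tau$, then take $\eta$ from Proposition \ref{near}, and then choose $\theta$ small in terms of $\eta$. The constants $C$ below do not depend on these choices. In Steps 1--4 we assume that
$$\alpha\le\theta^4,\qquad\Delta\le\theta^4,$$
and we work on the intersection of the events of high probability found above.

\emph{Step 1. The Bell functional.} Let $W=\Psi+Z$ and $W'=\Psi'+Z'$. By Proposition \ref{correction},
$$S^TW=S^T\Psi+\Psi'^TT-\beta nI=W'^TT.$$
Call this common matrix $nM$. By \eqref{close} and Proposition \ref{standard}(i), the matrices $W-S$, $W-G$, $W'-T$ and $W'-H$ have operator norm at most $C\theta\sqrt n$, and $\|M-I\|\le C\theta$. For small $\theta$ we may therefore define
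$$A=\frac1{n^2}\,WM^{-1}W'^T.$$
It satisfies $\|A-A_0\|\le C\theta/n$ and $\|A\|\le2/n$. It also satisfies the exact identities $AT=W/n$ and $A^TS=W'/n$. Consequently, for all $k$ and all $x,y\in\R^n$,
\begin{equation}\label{expansion}
(S_k+x)^TA(T_k+y)=M_{k,k}+\frac{\ip x{W_k}+\ip y{W'_k}}n+x^TAy.
\end{equation}
Since $\|M^{-1}\|\le2$, the last term has modulus at most $(|W^Tx|^2+|W'^Ty|^2)/n^2$, and so
\begin{equation}\label{quadratic}
|x^TAy|\le2\,\frac{|S^Tx|^2+|T^Ty|^2}{n^2}+C\theta^2\,\frac{|x|^2+|y|^2}n.
\end{equation}

In Steps 2 and 3 we absorb the terms $o(1)$ into $O(\theta^2\Delta)$. This is legitimate if $\Delta>0$, because $X$ is fixed. If $\Delta=0$, these terms vanish identically, because then $a=0$, $\Phi=0$, $G=S=\Psi$ and $|G_k|^2=n$, and similarly for $H$.

\emph{Step 2. The value on $\gamma'$.} Put
$$q_k=M_{k,k}+\frac{\ip{G_k-S_k}{W_k}+\ip{H_k-T_k}{W'_k}}n.$$
The definition of $M$ gives $M_{k,k}=\beta+o(1)$. Also,
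$$\tfrac1n\ip{G_k-S_k}{\Psi_k}=\E[(X-\xi)\psi]+o(1),$$
and, by \eqref{close},
$$\tfrac1n|\ip{G_k-S_k}{Z_k}|\le\tfrac1n\|G_k-S_k\|_{\ell_1}\|Z\|_\infty\le C\theta^2\Delta.$$
Hence $q_k=q+O(\theta^2\Delta)$ for all $k$, where $q=\beta+2\E[(X-\xi)\psi]=1+O(\theta)$.

For $x=G_k-S_k$, Proposition \ref{standard}(i) and \eqref{close} give $|S^Tx|\le C(\Delta+\sqrt{\alpha\Delta})n$ and $|x|^2\le C\Delta n$. The analogous bounds hold for $y=H_k-T_k$. By \eqref{expansion} and \eqref{quadratic}, $G_k^TAH_k=q_k+O(\theta^2\Delta)$. Since $\ip A{\gamma'}$ is the average of these $m$ numbers,
\begin{equation}\label{quantumvalue}
\ip A{\gamma'}=1+O(\theta),\qquad q_k=\ip A{\gamma'}+O(\theta^2\Delta)\quad\text{for all }k.
\end{equation}

\emph{Step 3. Strategies close to a pair of columns.} Let $s=G_k+e$ and $t=H_k+f$ be sign vectors such that $\delta:=(|e|^2+|f|^2)/n\le\tau$. With $x=s-S_k$ and $y=t-T_k$, formula \eqref{expansion} reads
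\begin{equation}\label{expansion2}
s^TAt=q_k+\frac{\ip e{W_k}+\ip f{W'_k}}n+x^TAy.
\end{equation}
Since $S_k+a\one$ is a sign vector, the coordinates of
$$d=x-a\one=e+(G_k-S_k)-a\one$$
belong to $\{0,\pm2\}$. By \eqref{close}, $|d|^2\le C(\delta+\Delta)n$. The same bound therefore holds for $\|d\|_{\ell_1}$, for the number of nonzero coordinates of $d$, and for $|x|^2$.

We estimate $\ip e{W_k}$ by splitting $W_k=G_k+\theta\Phi_k+Z_k$. Using in turn $|s|^2=n$, the first relation in \eqref{gain}, and $\ip{\one}{Z_k}=0$, we find
\begin{align*}
\ip e{G_k}&=\tfrac12\big(n-|G_k|^2-|e|^2\big)=-\tfrac12|e|^2+o(n),\\
\ip e{\Phi_k}&\le\|\Phi_k\|_{\ell_1}-\ip{G_k}{\Phi_k}=-\Delta n+o(n),\\
\ip e{Z_k}&\le\big(\|d\|_{\ell_1}+\|G_k-S_k\|_{\ell_1}\big)\|Z\|_\infty\le C\theta^2(\delta+\Delta)n.
\end{align*}
For the last term of \eqref{expansion2}, Proposition \ref{standard}(ii) and (iv) give
$$\frac{|S^Tx|^2}{n^2}\le\frac{2|S^Td|^2+2a^2|S^T\one|^2}{n^2}\le C\big(\alpha+\sqrt{\delta+\Delta}\big)(\delta+\Delta).$$
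All these estimates hold for $f$ and $y$ as well. Inserting them, \eqref{quadratic} and \eqref{quantumvalue} into \eqref{expansion2}, we obtain
$$s^TAt\le\ip A{\gamma'}-\frac\delta2-2\theta\Delta+C(\theta^2+\sqrt\delta)(\delta+\Delta).$$
Here $C\sqrt\delta\,\Delta\le\delta/8+2C^2\theta^4\Delta$. We choose $\tau$ so that $C\sqrt\tau\le1/16$. Then, for small $\theta$,
\begin{equation}\label{nearbound}
s^TAt\le\ip A{\gamma'}-\frac\delta4-\theta\Delta.
\end{equation}

\emph{Step 4. The remaining strategies.} Suppose that Step 3 applies neither to $(s,t)$ nor to $(-s,-t)$. Then $s^TA_0t<1-\eta$ by Proposition \ref{near}. If $\theta$ is small in terms of $\eta$, Step 1 and \eqref{quantumvalue} give
\begin{equation}\label{farbound}
s^TAt\le1-\eta+C\theta\le\ip A{\gamma'}-\theta.
\end{equation}
We now fix $\theta$. Together, \eqref{nearbound} and \eqref{farbound} show that $\ip A{\gamma'}\ge\omega(A)+\theta\Delta$.

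If $X$ is Bernoulli, then $G_k^TAH_k=M_{k,k}=1$ for all $k$, so $\ip A{\gamma'}=1$. By \eqref{nearbound} and \eqref{farbound}, every pair of sign vectors other than the pairs $\pm(G_k,H_k)$ has $s^TAt<1$.

\emph{Step 5. The case $\Delta>\theta^4$.} Here we take $A=A_0$. For every sign vector $s$ and every $k$,
$$\tfrac1n|s-G_k|^2\ge\E(|X|-1)^2-o(1)\ge\Delta^2-o(1)>\theta^8/2.$$
Let $\eta'$ be the constant given by Proposition \ref{near} with $\theta^8/2$ in place of $\tau$. If $\alpha\le\eta'^2$, it follows that $\omega(A_0)\le1-\eta'$. On the other hand, Proposition \ref{standard}(i) gives $\|A_0\|\le2/n$ for small $\alpha$, and
\begin{equation}\label{A0value}
\ip{A_0}{\gamma'}=\frac1m\operatorname{tr}\Big(\frac{G^TG}n\cdot\frac{H^TH}n\Big)\ge1-C\sqrt\alpha.
\end{equation}
Choose $\alpha_0\le\min\{\theta^4,\eta'^2\}$ so that $C\sqrt{\alpha_0}\le\eta'/2$. Since $\Delta\le1$, the theorem holds with $c_1=\min\{\theta,\eta'/2\}$.
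\end{proof}

The bound on $\|A\|$ allows us to remove the boundedness assumption and to restore the normalization of the vectors.

\begin{proof}[Proof of parts a) and b) of Theorem \ref{main}]
Suppose that $X$ is not Bernoulli, so that $\Delta=\Delta(X)>0$, and let $\varepsilon>0$. By truncating, centering and rescaling, we find a bounded function $\tilde X$ of $X$ with zero mean, unit variance and $\E(X-\tilde X)^2\le\varepsilon^2$. Then $\Delta(\tilde X)\ge\Delta-\varepsilon$. Let $\tilde G,\tilde H$ be the corresponding matrices, let $A$ be the matrix that Theorem \ref{witness} provides for them, and put $\tilde U=\tilde G/\sqrt m$, $\tilde V=\tilde H/\sqrt m$.

Let $U,V$ be the matrices with rows $u_i,v_j$, so that $\gamma=UV^T$. By the law of large numbers in $L_1$,
$$\frac1n\E\Big\|U-\frac G{\sqrt m}\Big\|_2^2\le\E\Big(1-\frac{|g_1|}{\sqrt m}\Big)^2\le\E\Big|1-\frac{|g_1|^2}m\Big|\longrightarrow0.$$
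Also $\|G-\tilde G\|_2^2\le(\varepsilon^2+o(1))nm$. So w.h.p. $\|U-\tilde U\|_2$ and $\|V-\tilde V\|_2$ are at most $2\varepsilon\sqrt n$, and $\|\tilde U\|_2\le2\sqrt n$. Therefore
$$|\ip A{UV^T-\tilde U\tilde V^T}|\le\|A\|\big(\|U-\tilde U\|_2\|V\|_2+\|\tilde U\|_2\|V-\tilde V\|_2\big)\le12\varepsilon.$$
If $\varepsilon$ is a small enough multiple of $\Delta$, we get $\ip A\gamma\ge\omega(A)+c_1\Delta/2$. Since $\omega(A)\le n\|A\|\le2$, inequality \eqref{duality} proves a) with $c=c_1/4$.

If $X$ is Bernoulli, then $\gamma=\gamma'=\frac1m\sum_kG_kH_k^T$. By Theorem \ref{witness}, the set $\{B\in\mathcal L:\ip AB=1\}$ is a face of $\mathcal L$ whose vertices are the matrices $G_kH_k^T$. They are linearly independent, because $G$ and $H$ have rank $m$ by Proposition \ref{standard}(i). So the face is a simplex with barycenter $\gamma$, and $\nu(\gamma)=1$ by \eqref{duality}. A convex decomposition of $\gamma$ into deterministic correlations can only use vertices of this face, so it is unique. This proves b).
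\end{proof}

\section{An upper bound for the violation: Part c) of Theorem \ref{main}}\label{upper}

An upper bound for $\nu(\gamma)$ requires control of every row, and this is where the fourth moment enters. The bound $\sqrt{2/\alpha}$ then follows as in the gaussian case \cite[Section 3]{GJPV}.

\begin{lemma}\label{rows}
If $\E X^4<\infty$ and $m/n\to\alpha\in(0,\infty)$, then, uniformly in $i$ and $j$,
$$\frac{|g_i|^2}m=1+o(1),\quad\frac{|h_j|^2}m=1+o(1),\quad\sum_{l=1}^n\gamma_{i,l}^2=\frac1\alpha+o(1),\quad\gamma_{i,j}=o(1).$$
Moreover, if $\E f(X)^2<\infty$, then the averages of $f$ over the rows of $G$ and $H$ are all $\E f(X)+o(1)$.
\end{lemma}

\begin{proof}
Consider a family of random variables $\zeta$ whose squares are uniformly integrable. For every $\varepsilon>0$, independent copies $\zeta_l$ of $\zeta$ satisfy
\begin{equation}\label{lln}
\Pr\Big(\Big|\frac1p\sum_{l=1}^p\zeta_l-\E\zeta\Big|>\varepsilon\Big)=o(1/p),
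\end{equation}
uniformly over the family. Indeed, split $\zeta$ according to whether $|\zeta|\le K$. Hoeffding's inequality gives an exponentially small bound for the bounded part. Chebyshev's inequality gives the bound $4\E[\zeta^21_{\{|\zeta|>K\}}]/(\varepsilon^2p)$ for the other part, and $K$ is arbitrary. A union bound over the rows now proves the claim about $f$, and $f(x)=x^2$ gives the claims about $|g_i|$ and $|h_j|$.

The variables $\ip u{h_1}^4$, with $|u|=1$ and $m$ arbitrary, are uniformly integrable. To see this, write $X=X'+X''$ with both parts centered, $X'$ bounded and $\E X''^4$ as small as we wish. The contribution of $X'$ to $\ip u{h_1}$ is subgaussian uniformly in $u$, and that of $X''$ has fourth moment at most $3\E X''^4$.

We condition on $G$ and apply \eqref{lln} to $\ip{u_i}{h_1}^2$. A union bound gives $\sum_l\ip{u_i}{h_l}^2=(1+o(1))n$ for all $i$. Uniform integrability also gives $\Pr(|\ip{u_i}{h_j}|>\varepsilon\sqrt m)=o(m^{-2})$, which allows a union bound over $i$ and $j$. Dividing by the norms of the rows of $H$ finishes the proof.
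\end{proof}

\begin{proof}[Proof of part c) of Theorem \ref{main}]
Lemma \ref{rows} and \eqref{khin} give $\nu(\gamma)\le\sqrt{2/\alpha}+o(1)$.

For a standard gaussian vector $z$, Grothendieck's identity (see \cite{Pis}) states that
$$\E_z\big[\operatorname{sign}\ip z{u_i}\operatorname{sign}\ip z{v_j}\big]=\tfrac2\pi\arcsin\gamma_{i,j}.$$
Hence $\nu((\arcsin\gamma_{i,j})_{i,j})\le\pi/2$. Since $|\arcsin x-x|\le|x|^3$, Lemma \ref{rows} shows that the rows of $(\arcsin\gamma_{i,j}-\gamma_{i,j})_{i,j}$ have euclidean norm $o(1)$. By \eqref{khin}, $\nu(\gamma)\le\pi/2+o(1)$.

For the remaining bound, note that $xy^T$ is local whenever $x,y\in[-1,1]^n$. It follows that multiplying the rows and columns of a matrix by factors $1+o(1)$ changes $\nu$ by a factor $1+o(1)$. So it is enough to bound $\nu(GH^T/m)$.

Take $a,Y,\varphi$ from Lemma \ref{decomposition}, and note that $\E\varphi^4<\infty$. Write $G=B+\Delta\Phi$ and $H=B'+\Delta\Phi'$, where the entries of $B,B'$ are the values of $Y-a$ and those of $\Phi,\Phi'$ are the values of $\varphi$. If $\mathbf J$ is the $n\times m$ matrix of ones, then
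\begin{align*}
GH^T={}&(B+a\mathbf J)(B'+a\mathbf J)^T-a^2\mathbf J\mathbf J^T\\
&-a\big(B\mathbf J^T+\mathbf JB'^T\big)+\Delta\big(\Phi H^T+B\Phi'^T\big).
\end{align*}
We divide by $m$ and bound $\nu$ on each of the four terms. The first is local, because $|Y|\le1$. The second has norm $a^2\le3\Delta$. The third has norm $o(1)$, because the row averages of $B$ and $B'$ are $o(1)$. By Lemma \ref{rows}, the rows of $\Phi,\Phi',B,H$ have length at most $(1+o(1))\sqrt m$, so \eqref{groth} bounds the norm of the fourth term by $4\Delta+o(1)$. Altogether, $\nu(\gamma)\le1+7\Delta+o(1)$.
\end{proof}

\begin{remark}\label{gaussian}
The constant $\pi/2$ in part c) cannot be lowered. For gaussian $X$ and $\alpha<1$, parts (i) and (iii) of Proposition \ref{standard} remain valid, with gaussian concentration in place of Talagrand's inequality. Part (iii) gives $|G^Ts|/n\le\sqrt{2/\pi}+3\sqrt\alpha$ for all sign vectors $s$, and likewise for $H$. Hence $\omega(A_0)\le2/\pi+C\sqrt\alpha$. The normalization argument in the proof of part a) gives $\ip{A_0}\gamma=\ip{A_0}{\gamma'}+o(1)$. By \eqref{A0value} and \eqref{duality}, w.h.p. $\nu(\gamma)\ge\pi/2-C\sqrt\alpha$. Thus, in the limit $\alpha\to0$, no centered distribution with a finite fourth moment gives a larger violation than the gaussian one.
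\end{remark}

\end{document}
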